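# Annealing can solve maximum clique directly and still fail on its copositivity checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Bernal Neira, Venturelli, and Pavone proposed a cutting-plane framework in which an Ising solver checks copositivity, and they benchmarked it on maximum clique. We prove that, on this formulation, the hybrid algorithm can be far weaker than the solver it calls. For every $\varepsilon>0$, we construct $n$-vertex graphs with clique number at least $n^{1-\varepsilon}$ on which the random-site Metropolis algorithm solves the usual penalty QUBO in polynomial time. On the copositivity checks, with one spin per vertex, the same algorithm with high probability yields no cut better than $n^{\varepsilon}$ in $\exp(n^{c})$ steps. Test points and temperatures may be chosen adaptively, provided each read keeps its test point fixed and starts from a uniformly random or empty state. On a second family, transverse-field annealing has a constant gap on the penalty QUBO, but an exponentially small gap on every check whose ground states give a useful cut. Finally, on $G(n,p)$, slowly cooled continuous heat-bath dynamics with high probability finds no certificate of non-copositivity in $\exp(n^c)$ steps at any fixed test point above $1/(1-p)$.

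## 1. Introduction

An Ising solver can be applied to a constrained problem directly, by moving the constraints into a penalty and solving one quadratic unconstrained binary optimization (QUBO) problem. It can also serve as a subroutine of a classical algorithm. Brown et al. [1] gave an analyzable version of the second approach: a classical cutting-plane method solves a copositive program, and the Ising solver searches for violated constraints.

Their analysis bounds the classical work and the number of solver calls. They suggest that the framework tolerates heuristic solvers and could inherit whatever speedup a solver offers. From experiments on maximum clique, they also suggest that it may compete with the same solver applied directly, since a cut can come from a sample that is not a clique.

These suggestions depend on the checks being no harder for the solver than the original problem. The checks, however, are homogeneous quadratic forms. They have no linear term to reward the first few vertices of a clique, so cooling can drive the solver toward the zero vector. We show that this obstruction can persist under every choice of test points and temperatures.

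**Contributions.** All of our results concern the maximum clique formulation used in [1].

1. We construct graphs that Metropolis annealing solves directly in polynomial time, while the cuts it produces from one-spin-per-vertex checks miss the optimum by a factor $n^{1-2\varepsilon}$ for $\exp(n^c)$ steps (Theorem 3.1). Reads start from a random or empty state and keep their test point fixed. The exponent of the ratio is optimal, since a single vertex achieves ratio $n$.
2. We construct graphs on which direct quantum annealing has a constant gap, while every check has either an exponentially small gap or only ground states with weak cuts (Theorem 3.2).
3. We examine the proposal in [1] to avoid discretization with a continuous-variable solver. On the random graphs used in their benchmark, slowly cooled heat-bath dynamics fails even when any triangle would be a certificate (Theorem 3.3).

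The duality theorem and the classical complexity bounds of [1] are unaffected. Our results limit how far their guarantees can be extended from exact oracles to annealers.

### 1.1. Related Work

Jerrum [4] and Chen, Mossel, and Zadik [5] proved lower bounds for the Metropolis process on cliques of random graphs. The closest work is by Chen, Mikulincer, Reichman, and Wein [6], who obtain a ratio $n^{1-\varepsilon}$ under adaptive temperatures. We borrow their idea of taking an unbalanced random bipartite graph and blowing up its small side into blocks of mutually conflicting vertices.

The chains in those three papers move only among feasible solutions. An Ising solver moves among all subsets, and Gheissari, Jagannath, and Xu [7] showed that this freedom can overcome such lower bounds. Theorem 3.1 handles the full state space and the global coupling present in a copositivity check. It also does so on instances that are easy for direct annealing, which is what makes it a separation between formulations.

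Exponentially small gaps at first-order transitions are known for mean-field models [8], and Amin and Choi [9] studied such transitions perturbatively for independent set. Choi [10] observed that reformulating a problem can change the gap. Our proof uses standard tools, namely mean-field linearization and an Agmon-type decay estimate. The new point is a separation that covers every test point of the copositive formulation.

Empirically, a good subproblem solver need not make a good decomposition method; see [11] for ADMM. Continuous hardware has been applied to the Motzkin–Straus program with the sum of the variables fixed [12]. Theorem 3.3 concerns the box-constrained check of [1].

**Organization.** Section 2 defines the formulations and solver models. Section 3 states the results and discusses their scope, and Section 4 concludes. Complete proofs are in the Appendix.

## 2. Preliminaries

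### 2.1. Notation and Terminology

Let $G$ have $n$ vertices and clique number $\omega$, and let $\bar A$ be the adjacency matrix of its complement. Two distinct vertices *conflict* if they are not adjacent in $G$. For $z\ge0$, put
$$s(z)=\mathbf 1^\top z,\qquad g(z)=z^\top(I+\bar A)z,\qquad \rho(z)=s(z)^2/g(z),\qquad \rho(0)=0 .$$
We identify a vertex set $S$ with its indicator vector, and write $j(v)$ for the number of vertices of $S$ that conflict with $v$.

### 2.2. Problem Setting

The Motzkin–Straus theorem [2] states that $\max_{z\ge0}\rho(z)=\omega$, and any maximum clique attains this value. Hence $\omega$ is the least $\lambda$ for which $\lambda(I+\bar A)-\mathbf 1\mathbf 1^\top$ is copositive [3]. Up to a positive factor, the *check* at a test point $\lambda>0$ minimizes
$$H_\lambda(z)=g(z)-s(z)^2/\lambda .$$
A vector $z$ gives the cut $\lambda\ge\rho(z)$. It is a *certificate* of non-copositivity exactly when $\rho(z)>\lambda$. One spin per vertex therefore makes the check exact, and this is the discretization used in the experiments of [1].

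The *direct formulation* is the usual QUBO with penalty weight 2:
$$E(S)=-|S|+2\,\#\{\text{conflicting pairs in }S\}=g(S)-2s(S).$$

**Definition 2.1 (Metropolis Read).** At each step, choose a vertex uniformly at random and flip it with probability $\min\{1,e^{-\beta_t\Delta H}\}$, where $\Delta H$ is the resulting change in energy. The inverse temperature $\beta_t\ge0$ is chosen before the vertex is drawn.

**Definition 2.2 (Hybrid Run).** A hybrid run with budget $T$ makes at most $T$ Metropolis reads of at most $T$ steps each. Each read uses one energy $H_\lambda$ and starts from the empty set or from a fresh uniformly random set. Test points and temperatures may depend on the graph and on the entire past. The *cut bound* of the run is the largest value of $\rho$ over all visited states.

**Definition 2.3 (Annealing Gap).** For $F\in\{E,H_\lambda\}$, consider $tF-(1-t)\sum_vX_v$, where $X_v$ is the Pauli flip operator. Restrict it to the vectors invariant under the automorphisms of $G$; the annealing evolution stays in this subspace. We write $\operatorname{gap}(F)$ for the minimum over $t\in[0,1]$ of the difference between its two lowest eigenvalues, counted with multiplicity.

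**Definition 2.4 (Continuous Read).** Start from a uniform point of $[0,1]^n$. At step $t$, resample a uniformly chosen coordinate from the conditional density on $[0,1]$ proportional to $e^{-\beta_tH_\lambda}$. The schedule, which may be adaptive, is *$\gamma$-slow* if $\beta_0\le1/n$ and $\ln\max\{\beta_t,1/n\}$ changes by at most $n^{-1-\gamma}$ per step.

For example, geometric cooling from $\beta=1/n$ to any fixed power of $n$, spread over $n^{2\gamma}$ sweeps of $n$ steps, is $\gamma$-slow for large $n$.

## 3. Lower Bounds

### 3.1. Simulated Annealing

**Theorem 3.1 (Thermal Separation).** *For every $\varepsilon\in(0,1/2)$, there are $c>0$ and arbitrarily large graphs with $\omega\ge n^{1-\varepsilon}$ such that:*

*(a) From any initial state, a Metropolis read on $E$ at $\beta=6\ln n$ visits a maximum clique within $n^{12}$ steps with probability at least $1-6/n$.*

*(b) Every hybrid run with budget $\exp(n^c)$ has cut bound at most $n^\varepsilon$ with probability at least $1-\exp(-n^c)$.*

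*Proof Sketch.* The graph consists of a large clique and many blocks of decoys. Any decoy in a clique can be exchanged for two vertices of the large clique, so direct annealing always has a short improving move. On a check with large $\lambda$, every proposed removal is accepted along a typical trajectory, at every temperature. Additions are dominated by decoys, and an expansion property prevents a small piece of the clique from sustaining itself. For small $\lambda$, one decoy block fills up and spoils the cut. See Appendix 5.2. ∎

Thus the annealer finds no certificate at any $\lambda\in[n^\varepsilon,n^{1-\varepsilon})$, although all of these test points are infeasible.

### 3.2. Quantum Annealing

**Theorem 3.2 (Gap Separation).** *For every $\delta\in(0,1)$, there are $c>0$ and arbitrarily large graphs such that:*

*(a) $\operatorname{gap}(E)\ge c$.*

*(b) For every $\lambda>0$, either every binary minimizer $S$ of $H_\lambda$ has $\rho(S)\le\delta\omega$, or $\operatorname{gap}(H_\lambda)\le e^{-cn}$. The gap bound holds for all $\lambda\in[\delta\omega,\omega]$.*

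*Proof Sketch.* We take many copies of a fixed gadget. They do not interact in $E$, which gives (a). The term $-s^2/\lambda$ couples them, and the ground state must pass from small $s$ to large $s$ through a level that always has exponentially small weight. See Appendix 5.3. ∎

### 3.3. Continuous-Variable Annealing

**Theorem 3.3 (Random Graphs).** *Fix $p\in(0,1)$, $\lambda_1>1/(1-p)$, and $\gamma\in(0,1/3]$. There is $c>0$ such that $G\sim G(n,p)$ has the following property with probability $1-o(1)$. For every $\lambda\ge\lambda_1$ and every $\gamma$-slow schedule, a continuous read visits a certificate within $\exp(cn^\gamma)$ steps with probability at most $\exp(-cn^\gamma)$.*

*Proof Sketch.* By homogeneity, lowering the temperature mostly rescales the state. The rescaled state stays spread over the vertices, and on such states $H_\lambda$ is positive. See Appendix 5.4. ∎

For $p=1/2$ and $\lambda=5/2$, about one eighth of all vertex triples are certificates, yet the read finds no certificate.

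### 3.4. Discussion

**Multiple cuts.** The cut bound counts every visited state. Theorem 3.1 therefore covers multiple cuts per read, shallow cuts, and any replacement for bisection.

**Update rules.** Theorem 3.1 permits reheating and any other adaptive temperature rule. It does not cover sweeps in a fixed vertex order, multi-bit encodings, warm starts from earlier reads, or classical local search applied to the samples. Theorem 3.3 treats heat-bath dynamics and makes no claim about the equations of a particular optical device.

**Gaps and running times.** Theorem 3.2 is a statement about spectra. A small gap does not exclude a successful diabatic protocol [13].

**Other copositive formulations.** The general dual in [1] has a homogenizing coordinate that can supply linear terms. Our statements about all test points are specific to the one-parameter clique formulation.

## 4. Conclusions

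A polynomial bound on the classical work and on the number of solver calls does not ensure that a hybrid algorithm performs as well as its solver. On the copositive formulation of maximum clique, Metropolis annealing can go from exact in polynomial time to nearly the worst possible approximation ratio.

The proofs also point to a possible remedy. If $\lambda$ is reset to $|S|\ge1$ after every flip, the flip energies of $H_\lambda$ differ from those of $E$ by only $1/|S|$. It remains open whether warm starts with a slowly increasing test point can match direct annealing on every graph.

## 5. Appendix

Symbols introduced in a subsection are local to it.

### 5.1. A drift bound

We use a standard form of drift analysis (cf. [14]).

**Lemma 5.1.** *Let $\Phi_t\ge0$ be an adapted process and $\tau$ a stopping time. Suppose $\Phi_0\le\delta$, and $\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t+\delta$ whenever $t<\tau$. Then the probability that $\Phi_t\ge1$ for some $t\le\min\{T,\tau\}$ is at most $(T+1)\delta$.*

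*Proof.* Apply the maximal inequality to the nonnegative supermartingale $\Phi_{\min\{t,\tau\}}+(T-t)\delta$, $0\le t\le T$. ∎

### 5.2. Proof of the thermal separation

#### 5.2.1. Constructing the graph

Fix an integer $L\ge\max\{11,5/\varepsilon\}$, and set $\kappa=2L+2$ and $\Delta=70\kappa$. Let $K$ be an integer, sufficiently large in terms of $L$, and put
$$w=K^3,\qquad a=w^L,\qquad r=8w^{L+2}.$$

**Lemma 5.2 (Expansion).** *Let $C$ be a set of size $a$. There are sets $e_v\subseteq\{1,\dots,w\}$, $v\in C$, of size at most $\Delta$, such that every $X\subseteq C$ with $|X|\le2K$ satisfies*
$$\Big|\bigcup_{v\in X}e_v\Big|\ge(\Delta-\kappa)|X|.$$

*Proof.* We use the usual first-moment argument. Form each $e_v$ from $\Delta$ independent uniform draws. A set of size $x\le 2K$ fails only if at least $\kappa x$ of its $\Delta x$ draws repeat an earlier draw. Since $\Delta x\le\sqrt w$, this has probability at most $2^{\Delta x}w^{-\kappa x/2}$. There are at most $w^{Lx}$ sets of size $x$, and $\sum_{x\ge1}(2^\Delta/w)^x<1$. ∎

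The graph has three kinds of vertices:

- the set $C$;
- a set $Y$ containing, for each $i\in\{1,\dots,w\}$, two vertices $v$ with $e_v=\{i\}$;
- decoy blocks $D_0,\dots,D_w$, each of size $r$, with union $D$.

Any two vertices of the same block conflict. A vertex $v\in P:=C\cup Y$ conflicts with all of $D_i$ for each $i\in e_v$. There are no other conflicts.

If a clique contains a vertex of $D_i$ with $i\ge1$, that vertex can be replaced by the two vertices of $Y$ attached to $i$. We call this an *exchange*. A maximal clique with no such vertex consists of $P$ and one vertex of $D_0$. Hence $\omega=a+2w+1$, and every maximal clique that is not maximum admits an exchange. Since $w^{L+3}\le n\le9w^{L+3}$, we have $w^5\le n^\varepsilon$ and $\omega\ge n^{1-\varepsilon}$.

#### 5.2.2. The direct formulation

Adding $v$ changes $E$ by $2j(v)-1$, and removing $v$ changes it by $1-2j(v)$. All changes are odd, and the local minima are the maximal cliques.

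Put $\zeta=e^{-\beta}=n^{-6}$ and consider the sequence of accepted flips. Call an accepted flip *bad* if it raises $E$ from a state that is not a local minimum, or if it raises $E$ by at least 3.

Outside the local minima, some flip has acceptance probability 1. At a local minimum, each removal has acceptance probability $\zeta$, and no flip has a larger one. So in every state the next accepted flip is bad with probability at most $n\zeta=n^{-5}$, and the expected wait for it is at most $n/\zeta=n^7$ steps.

Stop at the first bad flip or the first maximum clique. Let $N$ be the number of accepted flips until then, and let $R$ be the number of them that leave a local minimum.

Before stopping, the energies of successive local minima do not increase. From a nonoptimal local minimum, the next three accepted flips perform a given exchange with probability at least $n^{-3}$. This strictly lowers the energy of all later local minima, so it happens at most $n$ times. Hence $\mathbb ER\le n^4$.

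Since $-n\le E\le n^2$, there are at most $n^2+n+R$ downhill flips. Thus $\mathbb EN\le n^2+n+2n^4+1\le3n^4$. The process therefore stops at a bad flip with probability at most $3/n$, and it takes at most $3n^{11}$ steps in expectation. Markov's inequality gives part (a).

#### 5.2.3. Comparing two populations

Consider a read on $H_\lambda$ in state $S$, and set $\theta=(2s+1)/\lambda$. Then
$$H_\lambda(S\cup\{v\})-H_\lambda(S)=2j(v)+1-\theta\qquad(v\notin S),$$
$$H_\lambda(S\setminus\{v\})-H_\lambda(S)\le\theta-2j(v)-1\qquad(v\in S).\tag{1}$$
An addition is accepted with probability $\alpha(j(v))$, where $\alpha(j)=\min\{1,e^{-\beta(2j+1-\theta)}\}$ is nonincreasing in $j$. For a vertex set $A$, put $b(A)=\sum_{v\in A\setminus S}\alpha(j(v))$.

A *comparison* is a tuple $(A,B,\eta,k)$, where $A$ and $B$ are disjoint vertex sets, $0<\eta\le8$, and $k\ge50$. For such a tuple, write
$$u=|S\cap A|,\qquad m=\eta|S\cap B|+k,\qquad \Phi=(u/m)^{k/50}.$$

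**Lemma 5.3 (Comparison).** *Suppose that either $u<m/2$, or every proposed removal is accepted and*
$$b(A)\le\tfrac14\big(\eta\,b(B)+k\big).\tag{2}$$
*Then the expected value of $\Phi$ after one step is at most $\Phi+(2/3)^{k/50}$.*

*Proof.* If $u<m/2$, the ratio $u/m$ after one step is at most $1/2+4/k<2/3$.

Otherwise, let $q=k/50$, $t_1=q/u\le2q/m\le1/25$, and $t_2=q\eta/m\le1/4$. The inequality $1+t\le e^t$ and Bernoulli's inequality give the following bounds.

| Move | $n\,\times$ probability | Relative change of $\Phi$ is at most |
|---|---|---|
| add to $A$ | $b(A)$ | $e^{t_1}-1\le 5q/(2m)$ |
| remove from $A$ | $u$ | $e^{-t_1}-1\le-t_1+t_1^2$ |
| add to $B$ | $b(B)$ | $-t_2/(1+t_2)\le-4t_2/5$ |
| remove from $B$ | $(m-k)/\eta$ | $t_2/(1-t_2)\le t_2+2t_2^2$ |

The expected relative change, multiplied by $nm/q$, is therefore at most
$$\tfrac52b(A)-\tfrac45\eta\, b(B)+(-m+2q)+(m-k+2q\eta)\le\tfrac58k-k+18q<0 .\qquad∎$$

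#### 5.2.4. Large test points

Let $\lambda\ge8w^2$. Write
$$x=|S\cap C|,\quad y=|S\cap Y|,\quad d_i=|S\cap D_i|,\quad d=\sum_id_i,\quad d_*=\min_id_i .$$
We use the comparisons
$$(C,D,w^{-2},K),\qquad(Y,D,w^{-2},16\kappa K),\qquad(D_i,D_l,8,4K)\quad(i\ne l).$$
Call $S$ *good* if $u\le m$ in all of them, that is, if
$$x\le d/w^2+K,\qquad y\le d/w^2+16\kappa K,\qquad d_i\le8d_l+4K\quad\text{for all }i,l .$$

**Lemma 5.4.** *In a good state, $\rho(S)<2w^2$, and every comparison satisfies the hypothesis of Lemma 5.3 for every $\beta\ge0$.*

*Proof.* Let $p_i$ be the number of $v\in S\cap P$ with $i\in e_v$, so that $p_i\le x+2$. A vertex of $D_i\setminus S$ has $j=d_i+p_i$. A vertex $v\in P$ has $j(v)=\sum_{i\in e_v}d_i$.

Goodness gives $d\le(w+1)(8d_*+4K)$. Hence $d/w^2\le d_*+K/2$, and
$$p_i\le d_*+2K.\tag{3}$$
We distinguish two regimes.

- *Sparse: $d<w^2$.* Here $x\le K$, $y\le16\kappa K$, and $s<2w^2$. Thus $\theta\le1/2$ and $\rho\le s<2w^2$.
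- *Dense: $d\ge w^2$.* Here $d_*\ge d/(10w)\ge x+2$ and $s<2d$. Thus $p_i\le d_*$ and $\theta\le d/(2w^2)\le d_*$. Also $g\ge\sum_i d_i^2\ge d^2/(w+1)$, so $\rho\le4(w+1)$.

Every vertex has $j\ge\max\{0,d_*-1\}$. By (1), all removals are accepted in both regimes. It remains to prove (2) when $u\ge m/2$.

*The blocks.* If $d_i\ge4d_l+2K$, then $d_l+p_l\le d_i$ by (3). Therefore
$$b(D_i)=(r-d_i)\,\alpha(d_i+p_i)\le(r-d_l)\,\alpha(d_l+p_l)=b(D_l),$$
which implies (2).

For the other two comparisons, $u\ge m/2$ forces $d\le2aw^2=r/4$. Every block then has at least $r/2$ vertices outside $S$, so
$$\alpha(d_i+p_i)\le2b(D)/r\qquad\text{for all }i.\tag{4}$$

*The set $C$.* Call $v\in C\setminus S$ *exceptional* if $j(v)<d_i+p_i$ for all $i$. In the dense regime there are no such vertices, because $|e_v|\ge2$ gives $j(v)\ge2d_*\ge\min_i(d_i+p_i)$.

In the sparse regime, an exceptional $v$ has $e_v\subseteq U:=\{i:p_i>0\}$, and $|U|\le\Delta x+y$. Take any $f\le K$ exceptional vertices and apply Lemma 5.2 to them together with $S\cap C$. This gives
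$$(\Delta-\kappa)(x+f)\le\Delta x+y,\qquad\text{so}\qquad69\kappa f\le\kappa x+y\le17\kappa K .$$
Hence fewer than $K/4$ vertices are exceptional. By (4),
$$b(C)\le K/4+2a\,b(D)/r=\tfrac14\big(w^{-2}b(D)+K\big).$$

*The set $Y$.* Call $v\in Y\setminus S$ with $e_v=\{i\}$ *exceptional* if $p_i>d_i+2$. Again there are none in the dense regime.

In the sparse regime, such an index $i$ lies in $e_{v'}$ for at least two $v'\in S\cap C$. By Lemma 5.2, there are at most $\Delta x-(\Delta-\kappa)x\le\kappa K$ such indices. So at most $2\kappa K$ vertices are exceptional.

For a nonexceptional vertex, the bound $\theta\le d_i+1/2$ gives
$$2(d_i+p_i)+1-\theta\le4d_i+5\le10(2d_i+1-\theta).$$
Thus $\alpha(d_i)^{10}\le\alpha(d_i+p_i)$. Considering separately the cases $\alpha(d_i)\le1/w$ and $\alpha(d_i)>1/w$, we obtain $\alpha(d_i)\le1/w+w^9\alpha(d_i+p_i)$. By (4) and $L\ge11$,
$$b(Y)\le2\kappa K+2+4w^{10}b(D)/r\le\tfrac14\big(w^{-2}b(D)+16\kappa K\big).\qquad∎$$

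Call an initial state *regular* if it is empty or if every $d_i$ lies in $[r/4,3r/4]$. By Hoeffding's inequality, a uniform start is irregular with probability at most $2(w+1)e^{-r/8}$. In a regular state, $u\le m/2$ in every comparison.

Apply Lemma 5.1 to each comparison, with $\tau$ the first time the state is not good. A read with a regular start leaves the good states within $T$ steps with probability at most
$$(w^2+w+2)(T+1)(2/3)^{K/50}.\tag{5}$$

#### 5.2.5. Small test points

Let $\lambda<8w^2$, and put
$$Z=\frac{|S\cap P|}{8w^2}-d_0,\qquad \Phi=2^{Z-K}.$$
A regular start has $Z\le0$. If $Z\le1$, the next value of $\Phi$ is at most $2^{2-K}$.

If $Z>1$, then $\theta>2d_0+2$, so every addition to $D_0$ is accepted. Also $d_0\le|P|\le2a$. Thus $Z$ falls by 1 with probability at least $(r-2a)/n$, and it rises, by at most 1, with probability at most $4a/n$. Since $(r-2a)/2\ge4a$, the potential $\Phi$ does not increase in expectation.

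By Lemma 5.1, $Z<K$ for $T$ steps except with probability $(T+1)2^{2-K}$, which is smaller than (5). If $Z<K$ and $S\ne\emptyset$, the bound $g\ge\max\{1,d_0^2,d^2/(w+1)\}$ gives
$$s\le8w^2(d_0+K)+d\le\big(8w^2(K+1)+\sqrt{w+1}\big)\sqrt g\le w^{5/2}\sqrt g .$$
Hence $\rho\le w^5\le n^\varepsilon$.

Finally, take $T=\lfloor e^{K/1000}\rfloor$. The bounds for each read hold conditionally on the past. A union bound over $T$ reads gives total failure probability at most $e^{-K/1000}$. Since $K=\Theta(n^{1/(3L+9)})$, part (b) follows with $c=1/(3L+10)$. ∎

### 5.3. Proof of the gap separation

#### 5.3.1. The graph and the easy cases

Let $\ell_0=10^5$, and let $a\ge4\ell_0^2/\delta$ be a fixed multiple of 100. Put $J=a/100$ and $r=a^5$.

A gadget consists of sets $C,D,B$ of sizes $a,r,r$. Its conflicts are all pairs inside $D$, all pairs inside $B$, and all pairs between $C$ and $D$. If $x,d,b$ vertices are chosen from these sets, the gadget contributes $x+2xd+d^2+b^2$ to $g$. Take a large number $M$ of gadgets, with no conflicts between them. Then $n=(a+2r)M$ and $\omega=(a+1)M$.

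For part (a), restrict a single gadget to the vectors invariant under permutations of $B$. For $t<1$, its ground state is simple by the Perron–Frobenius theorem. For $t=1$, it is simple because the maximum cliques form one orbit. By compactness, its gap has a positive minimum over $t$.

The sum over gadgets has the same gap on the tensor product of these spaces. The automorphism-invariant subspace lies inside this product and contains its ground state. This proves (a).

For part (b), three ranges of $\lambda$ are immediate.

- If $\lambda>\omega$, the only minimizer is $\emptyset$.
- If $\lambda=\omega$, both $\emptyset$ and the maximum cliques are minimizers, so the gap is zero.
- If $\lambda<\ell_0M$, all minimizers give weak cuts, as we now show.

For any $\lambda<\omega$, a minimizer satisfies $s-s^2/\lambda\le H_\lambda(S)\le\omega-\omega^2/\lambda<0$, and hence
$$s\ge\omega.\tag{6}$$
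Let $\lambda<\ell_0M$. No addition lowers the energy of a minimizer, so each gadget has $b=r$ or $2b+1\ge2s/\lambda$. In both cases $b\ge s/(2\ell_0M)$, by (6) and $s\le3rM$. Thus $g\ge s^2/(4\ell_0^2M)$ and $\rho\le4\ell_0^2M\le\delta\omega$.

It remains to bound the gap for $\lambda=\ell M$ with $\ell_0\le\ell<a+1$. This range contains $[\delta\omega,\omega)$. Set
$$Q=a^2/\ell\ge a-1,\qquad\Gamma_0=\sqrt{J^3/r}\le1/a,\qquad\mathcal H=H_\lambda-\Gamma\sum_vX_v\quad(0<\Gamma\le\Gamma_0).$$

#### 5.3.2. Energy estimates

For a block of $r$ spins with occupation number $N$, let $f(\mu)$ be the least eigenvalue of $N^2-2\mu N-\Gamma\sum X_v$. The function $f$ is concave, nonincreasing, and nonpositive. A $2\times2$ determinant on each spin shows that
$$\Gamma\sum X_v\preceq tN+J^3/t\qquad(t>0).\tag{7}$$
For $\theta\ge0$, we claim that
$$f(\theta)\ge f(0)-4\theta(\theta+J),\qquad f(\theta-a)\ge-\theta^2-\frac{J^2}{200},\qquad f(0)\le-\frac{J^2}2\ \text{ if }\Gamma=\Gamma_0.\tag{8}$$

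For the first bound, let $\nu$ be the mean of $N$ in the ground state at $\theta$. Taking $t=J$ in (7) gives $\nu^2-(2\theta+J)\nu-J^2\le0$, so $\nu\le2\theta+2J$. Now use $f(0)\le f(\theta)+2\theta\nu$. The second bound follows from (7) with $t=2a$. For the third, the product state with occupation probability $J/r$ has energy at most $J^2+J-2J^2\sqrt{1-J/r}$.

For every real $\theta$, we have the identity
$$\mathcal H=\sum_{i=1}^M\Big(\ell\theta^2+g_i-2\theta s_i-\Gamma\sum_{v\in\text{gadget }i}X_v\Big)-\frac{(s-\lambda\theta)^2}{\lambda},\tag{9}$$
where $g_i$ and $s_i$ are the contributions of gadget $i$.

If the operators $X_v$ with $v\in C$ are dropped from one summand, its least eigenvalue becomes
$$\min_{0\le x\le a}\big[\ell\theta^2+x(1-2\theta)+f(\theta-x)+f(\theta)\big].$$
By concavity in $x$, this equals $\varphi(\theta)=\min\{\varphi_0(\theta),\varphi_1(\theta)\}$, where
$$\varphi_0(\theta)=\ell\theta^2+2f(\theta),\qquad\varphi_1(\theta)=\ell\theta^2-2a\theta+a+f(\theta)+f(\theta-a).$$
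The dropped term has norm $\Gamma a\le1$, and it has zero mean when the spins of $C$ are fixed. So each summand of (9) has least eigenvalue in $[\varphi(\theta)-1,\varphi(\theta)]$. In particular, the ground energy $\mathcal E$ of $\mathcal H$ is at most $M\inf\varphi$.

**Lemma 5.5.** *Let $\bar\theta=a/(2\ell)$. The inequality $\varphi(\theta)\ge\inf\varphi+Q/5$ holds at $\theta=\bar\theta$ for every $\Gamma\le\Gamma_0$. When $\Gamma=\Gamma_0$, it holds for all $\theta\ge\bar\theta$.*

*Proof.* For $\theta\ge\bar\theta$, (8) gives
$$\varphi_0(\theta)-\varphi_0(0)\ge\ell\theta^2-8\theta^2-8J\theta\ge0.8\,\ell\theta^2\ge Q/5 .$$
Since $f$ is nonincreasing, $\varphi_1(\bar\theta)-\varphi_1(a/\ell)\ge Q/4$. This proves the first statement. At $\Gamma_0$, (8) and $J^2\ge10Q$ give
$$\varphi_1(\theta)-\varphi_0(0)\ge\tfrac12\ell\theta^2-3a\theta+0.49J^2\ge0.49J^2-4.5Q\ge Q/5 .\qquad∎$$

#### 5.3.3. From the barrier to the gap

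Let $\psi$ be the positive unit ground state of $\mathcal H$, and let $\Pi_\sigma$ be the projection onto $\{s=\sigma\}$.

**Lemma 5.6.** *If $\sigma$ is an integer with $\varphi(\sigma/\lambda)\ge\inf\varphi+Q/5$, then $\|\Pi_\sigma\psi\|^2\le e^{-c'M}$, where $c'>0$ depends only on $a$.*

*Proof.* Let $\psi_t$ be the restriction of $\psi$ to $\{|s-\sigma|\le t\}$, and let $P_t=\|\psi_t\|^2$. For integers $0\le t\le aM/4$, identity (9) with $\theta=\sigma/\lambda$ gives
$$\langle\psi_t,(\mathcal H-\mathcal E)\psi_t\rangle\ge M\big(Q/5-1-Q/16\big)P_t\ge MP_t .$$
We have $(\mathcal H-\mathcal E)\psi=0$, and each $X_v$ changes $s$ by one. So the left side equals
$$\Gamma\Big\langle\psi_t,\sum_vX_v(\psi_{t+1}-\psi_t)\Big\rangle\le n\sqrt{P_t(P_{t+1}-P_t)} .$$
Hence $P_{t+1}\ge(1+(a+2r)^{-2})P_t$. Iterating $aM/4$ times and using $P_t\le1$ proves the lemma. ∎

Put $\bar\sigma=aM/2=\lambda\bar\theta$. Split $\psi=\psi_-+\psi_+$ according to whether $s\le\bar\sigma$ or $s>\bar\sigma$.

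At $\Gamma_0$, the two lemmas give $\|\psi_+\|^2\le ne^{-c'M}<1/2$. As $\Gamma\to0$, the state $\psi$ concentrates on the minimizers of $H_\lambda$, so $\|\psi_+\|^2\to1$ by (6). The ground state is simple, and hence continuous in $\Gamma$. Some $\Gamma\in(0,\Gamma_0)$ therefore has $\|\psi_+\|^2=1/2$.

At that value, $\chi=\psi_--\psi_+$ is an automorphism-invariant unit vector orthogonal to $\psi$. Applying the two lemmas at $\bar\sigma$ gives
$$\langle\chi,(\mathcal H-\mathcal E)\chi\rangle=4\Gamma\Big\langle\Pi_{\bar\sigma}\psi,\sum_vX_v\psi_+\Big\rangle\le4ne^{-c'M/2}.$$
At $t=1/(1+\Gamma)$, the annealing Hamiltonian is $t\mathcal H$. Since $n/M$ is constant, $\operatorname{gap}(H_\lambda)\le e^{-cn}$ for some $c>0$ and all large $M$. ∎

### 5.4. Proof of the bound for random graphs

All implied constants depend only on $p$, $\lambda_1$, and $\gamma$. Put $W=I+\bar A-(1-p)\mathbf 1\mathbf 1^\top$, whose entries lie in $[-1,1]$. With probability $1-o(1)$,
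$$\|W\|_2=O(\sqrt n),\qquad\|W\mathbf 1\|_\infty\le n^{2/3}.\tag{10}$$
The first bound is the norm estimate for symmetric matrices with independent, bounded, centered off-diagonal entries [15]. The second follows from Hoeffding's inequality. Fix a graph satisfying (10).

Let $h=1-p-1/\lambda$ and $\eta=(1-p-1/\lambda_1)/80$, so that $80\eta\le h\le1$. At time $t$, define
$$m=\max\{1,n\beta_t\}^{-1/2},\qquad u=z/m,\qquad\sigma=\mathbf 1^\top u/n,\qquad y=Wu/n .$$
Call the state *good* if
$$\sigma\ge1/20,\qquad\|y\|_\infty\le\eta,\qquad\|u\|_\infty\le2n^\gamma .$$
A good state is not a certificate, because
$$H_\lambda(z)=m^2n^2\big(h\sigma^2+u^\top y/n\big)\ge m^2n^2\sigma(h\sigma-\eta)>0 .$$
By (10) and Hoeffding's inequality, the initial state has $\sigma\ge1/10$ and $\|y\|_\infty\le\eta/2$, except with probability $e^{-\Omega(n)}$.

*The update law.* The resampled value $\xi$ of $u_i$ has density on $[0,1/m]$ proportional to
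$$\exp\Big(-b\big[(1-1/\lambda)\xi^2/n+2\phi_i\xi\big]\Big),$$
where $b=\min\{1,n\beta_t\}$ and $\phi_i=h\sigma+y_i-(1-1/\lambda)u_i/n$. Let $\mu(\phi)$ be the mean of this law when $\phi_i=\phi$. In a good state, both $\phi_i$ and $h\sigma$ are at least $2\eta$.

Either $m=1$ or $b=1$. So for $\phi\ge2\eta$, the law is supported on $[0,1]$ or is stochastically dominated by an exponential of rate $4\eta$. Consequently
$$\mu(\phi)=O(1),\qquad|\mu'(\phi)|=2b\operatorname{Var}\xi=O(1),\qquad\Pr(\xi>n^\gamma)\le e^{-4\eta n^\gamma}.\tag{11}$$
If moreover $\sigma\le1/10$, then $\phi_i\le1$, and the logarithmic derivative of the density is at least $-4$ on $[0,1]$. The law then dominates the one with density proportional to $e^{-4\xi}$ on $[0,1]$, whose mean is $1/4-1/(e^4-1)$. Hence $\mu(\phi_i)>1/5$.

*The coordinates stay bounded.* Replace each sample by $\min\{\xi,n^\gamma\}$. By (11), this alters the first $T$ steps, up to the exit from the good states, with probability at most $Te^{-4\eta n^\gamma}$. It changes each mean by $o(1)$. We analyze this truncated process.

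Except with probability $O(Tne^{-n^\gamma})$, every coordinate is resampled in every window of $\lfloor n^{1+\gamma}\rfloor$ steps. Over one window, $m$ changes by a factor less than 2. On this event, $\|u\|_\infty\le2n^\gamma$ throughout.

*The drift.* In one step, $m$ changes by a factor $1+O(n^{-1-\gamma})$. From a good state, $y_k$ therefore changes by $O(n^{\gamma-1})$, and its expected change is
$$\frac1n\Big[\frac1n\sum_iW_{ki}\,\mu(\phi_i)-y_k+o(1)\Big].$$
Compare each $\mu(\phi_i)$ with $\mu(h\sigma)$ and use (10) and (11). The first term in brackets is
$$O\big(n^{-1/3}+\|y\|_1/n+n^{\gamma-1}\big).$$
This is $o(1)$, because $\|y\|_1/n\le\|W\|_2\|u\|_2/n^{3/2}=O(n^{\gamma-1/2})$.

Thus $\pm y_k$ has drift at most $-\eta/(4n)$ whenever $\pm y_k\ge\eta/2$. Similarly, when $\sigma\le1/10$, the variable $\sigma$ changes by $O(n^{\gamma-1})$ and has drift at least $(1/5-1/10-o(1))/n$.

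Let $\Lambda=c'n^\gamma$, and consider the $2n+1$ potentials
$$e^{\Lambda(\pm y_k-\eta)},\qquad e^{\Lambda(1/20-\sigma)} .$$
In the ranges just described, the expected relative change of the corresponding potential is at most $-\Omega(\Lambda/n)+O(\Lambda^2n^{2\gamma-2})$. Since $\gamma\le1/3$, this is negative for a small enough constant $c'$. Outside those ranges, the next value of the potential is at most $e^{-\Lambda\eta/4}$. The initial values satisfy the same bound.

Apply Lemma 5.1 to each potential, with $\tau$ the first time the state is not good. Together with the exceptional events above, this shows that the read leaves the good states within $T$ steps with probability at most $O(Tn)\,e^{-\Omega(n^\gamma)}$. Taking $T=\lfloor e^{cn^\gamma}\rfloor$ with $c$ small enough proves Theorem 3.3. ∎
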